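# Partial Correlations of Every Order From Polylogarithmically Many Observations in Nondegenerate Totally Positive Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning a high-dimensional Gaussian graphical model usually require small degrees, small separators, or bounded eigenvalues. We show that total positivity makes all three unnecessary. Consider $p$ standardized Gaussian variables with nonnegative partial correlations. Suppose that every nonzero concentration entry has magnitude at least $\alpha$ and every correlation is at most $1-\alpha$, where $\alpha\ge 1/p$ is known and $p$ is large. We prove that $(\alpha^{-1}\log p)^c$ observations, for an absolute constant $c$, suffice to recover the graph exactly with high probability in polynomial time. The same observations determine the partial correlation of every pair given every conditioning set, with relative error $\alpha$ plus an additive error smaller than any power of $1/p$. The sample size is optimal up to the value of $c$. Without positivity, or without the upper bound on correlations, at least order $p$ observations can be necessary even for fixed $\alpha$. The method rests on an equivalent measure of partial correlation in which a separator, possibly much larger than the sample, enters through two linear summaries.

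**KEY WORDS:** Equivalent measure; Hub; M-matrix; Partial correlation coefficient; Schur complement; Total positivity.

## 1. INTRODUCTION

Let $X$ be a Gaussian vector indexed by $V=\{1,\dots,p\}$, with covariance matrix $\Sigma$, correlations $r_{ij}$, and concentration matrix $C=\Sigma^{-1}$. Write $\rho_{ij|S}$ for the partial correlation of $X_i$ and $X_j$ given $X_S$. The Gaussian graphical model (GGM) of $X$ joins $i$ and $j$ when

$$\rho_{ij|V\setminus\{i,j\}}=-C_{ij}/\sqrt{C_{ii}C_{jj}}\neq0 .$$

This coefficient has no direct sample version when the sample size $n$ is below $p$. The responses most relevant here fall into three groups.

The first group conditions on small sets. It includes the qp-procedure (Castelo and Roverato 2006), the PC algorithm (Kalisch and Bühlmann 2007), and the test of Anandkumar et al. (2012), which permits large degrees if local separators are small. Liang, Song, and Qiu (2015) used correlation screening to find a separator $S_{ij}$, and showed under adjacency faithfulness that $\psi_{ij}=\rho_{ij|S_{ij}}$ is an *equivalent measure*: it vanishes exactly when the edge is absent. Their theory lets $\log p$ grow as a power of $n$. It keeps separators small by bounding $\lambda_{\max}(\Sigma)$, and they remark that their assumptions, read strictly, split the graph into small components.

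The second group uses sparse regression or a related program (Meinshausen and Bühlmann 2006; Cai, Liu, and Luo 2011). With maximum degree $d$ and smallest nonzero full-order partial correlation $\kappa$ in absolute value, Misra, Vuffray, and Lokhov (2020) need $O(d\kappa^{-2}\log p)$ observations and no eigenvalue condition.

The third group assumes total positivity (Slawski and Hein 2015; Lauritzen, Uhler, and Zwiernik 2019). Wang, Roy, and Uhler (2020) recover graphs of bounded degree. Soloff, Guntuboyina, and Jordan (2020) need no sparsity, but control an averaged loss rather than the graph. The closest result is that of Kelner et al. (2020). They need $O(\kappa^{-2}\log p)$ observations with exhaustive search, and an extra factor $d\log(1/\kappa)$ in polynomial time. Since $d\le\kappa^{-2}$ in these models, both bounds are at least of order $d\log p$, which is polynomial in $p$ for networks with large hubs.

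This article asks whether an equivalent measure can be computed when no small separator exists. We make three assumptions.

- $(A_1)$ $C_{ij}\le 0$ for all $i\ne j$.
- $(A_2)$ $|C_{ij}|\sqrt{\Sigma_{ii}\Sigma_{jj}}\ge\alpha$ for every edge.
- $(A_3)$ $|r_{ij}|\le1-\alpha$ for all $i\neq j$.

The quantity in $(A_2)$ is at least $|\rho_{ij|S}|$ for every $S$ that separates $i$ from $j$ once their edge is deleted. Thus $(A_2)$ is weaker than the same lower bound on $\psi_{ij}$ or on $\kappa$. For a star with edge correlations $1/2$, it holds with $\alpha=1/2$, whereas $\kappa$ is of order $p^{-1/2}$.

Under $(A_1)$–$(A_3)$, with $\alpha\geq1/p$ known and $p$ large, Theorem 1 recovers the graph from $(\alpha^{-1}\log p)^c$ observations. Both $\log p$ and $1/\alpha$ may therefore grow as small powers of $n$, with no further condition on the graph or the spectrum. The theorem also estimates all the $\rho_{ij|S}$ in relative error. For example, a correlation of size $p^{-10}$ is found to within a factor $1\pm2\alpha$.

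The algorithm eliminates at least half of the remaining variables in each round. Ordinary plug-in estimation would multiply the error in every round. We prevent this with two corrections, each of which turns a relative error $\delta$ into a higher power of $\delta$. The first corrects an edge by means of a separator on which the influences of its two ends are balanced. The second corrects a small covariance by measuring the variance of one nonnegative combination of variables.

Section 2 collects properties of totally positive models. Section 3 describes the algorithm and proves its consistency. Section 4 gives two models that low-order partial correlations barely distinguish. Section 5 treats lower bounds and computation, and Section 6 concludes.

## 2. TOTALLY POSITIVE GAUSSIAN GRAPHICAL MODELS

### 2.1 Basic Properties

*Definition 1.* An *M-matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. A GGM is *totally positive* if $C$ is an M-matrix.

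Inequalities and absolute values of arrays are entrywise, as are products, ratios, and square roots of vectors. The semidefinite order is $\preceq$. Arrays are padded with zeros when needed.

We use the following standard facts (Berman and Plemmons 1994). Principal submatrices and Schur complements of an M-matrix are M-matrices. Its inverse is nonnegative, and the entries of the inverse can only decrease on passing to a principal submatrix or adding a nonnegative diagonal. Hence all conditional covariances and regression coefficients are nonnegative. Also, $|x|\le y$ implies $\|x\|_\Sigma\le\|y\|_\Sigma$, where $\|x\|_\Sigma^2=x^\top\Sigma x$.

For $U\subseteq V$, put $C^U=(\Sigma_{UU})^{-1}$. Let $J$ and $J^U$ be the off-diagonal parts of $-C$ and $-C^U$. With $W=V\setminus U$ and $G=(C_{WW})^{-1}=\operatorname{Cov}(X_W|X_U)$, a centered model satisfies

$$J^U_{ij}=J_{ij}+J_{iW}GJ_{Wj}\quad(i\ne j),\qquad \mathbb E[X_W|X_U]=GJ_{WU}X_U. \tag{1}$$

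For every symmetric $K$ and positive vector $h$,

$$(h\phi)^\top K(h\phi')=\sum_{a<b}(-K_{ab})h_ah_b(\phi_a-\phi_b)(\phi'_a-\phi'_b)+\sum_ah_a(Kh)_a\phi_a\phi_a'. \tag{2}$$

### 2.2 Normalization

Throughout, $p$ exceeds an absolute constant and $1/p\le\alpha\le1/2$. Differencing pairs of observations removes the mean. With $O(\log p)$ observations we rescale all variances into $[2/3,3/2]$, with failure probability at most $p^{-2}$.

Let $\zeta=p^{-\log p}$, and call a quantity *negligible* if it is at most $p^{O(1)}\zeta$. We analyze the algorithm as if the concentration matrix were $C-\zeta\mathbf 1\mathbf 1^\top$. The Kullback–Leibler divergence between the two models is $O(\zeta^2p^4)$ per observation. We use $p^{O(1)}$ observations, so by Pinsker's inequality all probabilities change negligibly. After this replacement and halving $\alpha$,

$$\tfrac12\le\Sigma_{ii}\le2,\qquad r_{ij}\le1-\alpha,\qquad J_{ij}=J^\circ_{ij}+\zeta,\qquad J^\circ_{ij}\in\{0\}\cup[\alpha,\infty).$$

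Edges, paths, and neighbors always refer to $J^\circ$. Set

$$L=2\log^2p,\qquad T=\alpha^{-2}\log^3p,\qquad\delta=T^{-c_0},$$

where $c_0$ is a large absolute constant. We write $x\lesssim y$ if $x\le T^{c}y$ for an absolute constant $c$ *that does not depend on $c_0$ or on the round*. An estimate $\hat x$ has *relative error* $\eta$ if $|\hat x-x|\le\eta|x|$. Sums of nonnegative terms preserve relative errors. A product of boundedly many factors multiplies a small relative error by a constant.

A *batch* consists of $O(\delta^{-4}\log p)$ fresh observations, with sample covariance $\hat\Sigma$. For a subspace of dimension at most two, chosen before the batch is seen, chi-squared concentration gives, with probability at least $1-p^{-5}$,

$$|x^\top(\hat\Sigma-\Sigma)x'|\le\delta^2\|x\|_\Sigma\|x'\|_\Sigma\quad\text{for all }x,x'\text{ in the subspace.}\tag{3}$$

We use at most $p^2$ subspaces per batch, and assume (3) for all of them until the proof of Theorem 1.

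The first bound below is a form of Foster's (1949) theorem on electrical networks.

**Lemma 1.** For every nonempty $U$, with $d_i=\sum_{j}J^U_{ij}$,

$$\sum_{i\in U}d_i\le 2|U|/\alpha,\qquad C^U_{ii}\le2+2d_i,\qquad\lambda_{\min}(\Sigma_{UU})\ge\alpha/(6|U|).$$

Moreover, $\Sigma_{ij}\ge\alpha^2/4$ for every edge.

*Proof.* Apply (2) with $K=C^U$, $h=\Sigma_{UU}\mathbf 1$, and $\phi=\phi'=X_U/h$, and take expectations. The left side gives $|U|$, and

$$h_ih_j\operatorname{Var}(X_i/h_i-X_j/h_j)\ge2(1-r_{ij})\sqrt{\Sigma_{ii}\Sigma_{jj}}\ge\alpha .$$

This proves the first bound. The second follows from $C^U_{ii}\Sigma_{ii}=1+\sum_jJ^U_{ij}\Sigma_{ij}$. Together they give $\operatorname{tr}C^U\le6|U|/\alpha$, and hence the third. For an edge, (1) gives $\alpha\le J^{\{i,j\}}_{ij}\le4\Sigma_{ij}/\alpha$. □

### 2.3 Multiplicative Stability

*Definition 2.* An M-matrix is *regular* if its eigenvalues lie in $[p^{-3},p^3]$ and its off-diagonal entries are at most $-\zeta/4$.

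By Lemma 1, principal submatrices of every $C^U$ have eigenvalues in $[1/(2p),12p^2]$ and are regular. The first-order part of the next lemma is related to the localization of electrical flows (Schild, Rao, and Srivastava 2018).

**Lemma 2.** Let $K$ be regular, $h>0$, $Kh\ge0$, and $0<\eta\le T^{-2}$. Let $E$ be symmetric, with $|E_{ab}|\le\eta|K_{ab}|$ for $a\ne b$ and $|Eh|\le\eta Kh$. Then, with $H=K^{-1}$,

$$|HEH|\le T\eta H,\qquad|(K+E)^{-1}-H|\le T\eta H,\qquad|(K+E)^{-1}-H+HEH|\lesssim\eta^2H .$$

*Proof.* Put $K_z=K+zE/(2\eta)$ for $z\in[-1,1]$. By (2), $-\eta K\preceq E\preceq\eta K$. Thus $K_z$ is an M-matrix with $K/2\preceq K_z\preceq3K/2$ and $K_zh\ge0$. Comparison with $2\times2$ principal submatrices shows that all entries of $K_z^{-1}$ lie in $[e^{-L},e^L]$. Since $h=H(Kh)$, any two entries of $h$ have ratio at most $e^{2L}$.

We first show that

$$|HEH|\le10L\eta H.\tag{4}$$

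Conjugating by $\operatorname{diag}(h)$, we may take $h=\mathbf 1$, with ratios within a column of $H$ at most $e^{4L}$. Let $u=He_j$, $v=He_k$, and $m=K\mathbf 1$. Expanding the left side below and using $Ku=e_j$ and $Kv=e_k$ gives

$$\sum_{a\ne b}|K_{ab}|v_a\Big(u_b\log\frac{u_b}{u_a}-u_b+u_a\Big)+\sum_am_au_av_a=H_{jk}\Big(1+\log\frac{u_j}{u_k}\Big).$$

The right side is at most $(1+4L)H_{jk}$, and the bracket on the left is at least $(\sqrt{u_a}-\sqrt{u_b})^2$. The same holds with $u$ and $v$ exchanged. Furthermore,

$$|u_a-u_b||v_a-v_b|\le(v_a+v_b)(\sqrt{u_a}-\sqrt{u_b})^2+(u_a+u_b)(\sqrt{v_a}-\sqrt{v_b})^2 .$$

Applying (2) to $u^\top Ev$ proves (4).

Return to the original coordinates, and let $g(z)=(K_z^{-1})_{jk}$. The argument for (4) applies to $K_z$ and $E/(2\eta)$, with $1$ in place of $\eta$. It gives $|g'|\le10Lg$, so $g\le e\,g(0)$ on the interval $|z|\le1/(10L)$. Evaluating at $z=2\eta$ proves the second claim.

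The $k$th Taylor coefficient of $g$ has magnitude at most $p^32^{-k}$. Let $P$ be the Taylor polynomial of degree $\lceil3L\rceil$. Then $g-P$ and its second derivative are bounded by $e^{-L}\le g(0)$ on $[-1,1]$. Markov's inequality states that a polynomial of degree $k$ on an interval of half-length $\ell$ satisfies $\sup|P'|\le k^2\ell^{-1}\sup|P|$. Using it twice gives $|g''|=O(L^6)g(0)$ for $|z|\le1/(10L)$. Taylor's theorem proves the last claim. □

Given a symmetric estimate $\hat J$ of $J_{WW}$ and an estimate $\tilde G$ of $G$, define their *completion* $\hat C$ as follows. Its off-diagonal part is $-\hat J$, and its diagonal is determined by $\hat C\hat h=\mathbf 1$, where $\hat h=\tilde G\mathbf 1$.

**Lemma 3.** If $\hat J$ and $\tilde G$ have relative error $\eta\le T^{-3}$, then $\hat C$ is regular. For every $W_0\subseteq W$, the matrix $(\hat C_{W_0W_0})^{-1}$ estimates $(C_{W_0W_0})^{-1}$ with relative error $\lesssim\eta$.

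*Proof.* Let $D=\operatorname{diag}(G\mathbf 1/\hat h)$, whose entries are $1+O(\eta)$, and let $K=DC_{WW}D$. Then $K\hat h=D\mathbf 1$. The off-diagonal entries of $K$ and $\hat C$ agree to relative error $O(\eta)$. So do $K_{W_0W_0}\hat h_{W_0}$ and

$$\hat C_{W_0W_0}\hat h_{W_0}=\mathbf 1+\hat J_{W_0,W\setminus W_0}\hat h_{W\setminus W_0}.$$

Regularity follows from (2). Lemma 2, applied to $K_{W_0W_0}$, gives the rest. □

## 3. AN EQUIVALENT MEASURE WITHOUT SMALL SEPARATORS

### 3.1 The Learning Algorithm

The algorithm maintains a partition $V=U\cup W$, starting from $W=\emptyset$, and three invariants.

- $(I_1)$ All edges meeting $W$ are known. For pairs meeting $W$, the estimate $\hat J=\hat J^\circ+\zeta$ has relative error $\delta^{5/4}$, and $\hat J^\circ$ vanishes on nonedges.
- $(I_2)$ An estimate $\tilde G$ of $G=(C_{WW})^{-1}$ has relative error $\delta$.
- $(I_3)$ $G_{aa}\ge T^{-4}$ for every $a\in W$.

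**Algorithm 1.** Repeat steps (a)–(d) until $U$ is empty.

(a) *(Screening)* With one batch, identify the light vertices of $U$ and their neighbors in $U$.

(b) *(Edge correction)* With a second batch, re-estimate these edges by (6).

(c) *(Elimination)* Move a set of light vertices, containing at least half of $U$, into $W$. Form a preliminary estimate of the new $G$.

(d) *(Recalibration)* With a third batch, replace that estimate by (10).

Finally, form the completion $\hat C$ and return $\hat C+\zeta\mathbf 1\mathbf 1^\top$.

Sections 3.2–3.5 define and analyze these steps, assuming that the invariants hold at the start of the round.

### 3.2 Screening

For distinct $i,b\in U$, the indirect part of $J^U_{ib}$ is

$$f_{ib}=J^U_{ib}-J^\circ_{ib}=\zeta+J_{iW}GJ_{Wb}.$$

Put $f_{ii}=0$ and $f_i=(f_{ib})_{b\in U}$. The plug-in estimate $\hat f_i$ has relative error $4\delta$. In the spirit of Cai, Liu, and Luo (2011), define the polytope

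$$\mathcal P_i(R)=\big\{z=\theta e_i-w-\hat f_i:\ \theta\ge0,\ w\ge0,\ w_i=0,\ \|z\|_1\le R,\ \|\hat\Sigma_{UU}z-e_i\|_\infty\le\delta T^5\big\}.$$

Call $i$ *light* if $\mathcal P_i(T^2)$ is nonempty. Let $N$ be its set of neighbors in $U$, and let $A=N\cup\{i\}$.

**Lemma 4.** At least $3|U|/4$ vertices are light. For each light $i$:

1. $|A|+1\le T^4$, $C^U_{ii}\le T^4$, and $\|f_i\|_1\le2T^2$.
2. $N=\{j:\max_{\mathcal P_i(T^4)}w_j\ge\alpha\}$.
3. $\mathcal P_i(T^4)$ has a point with $w$ supported on $N$. At any such point, $\theta$ and $w_j$ estimate $C^U_{ii}$ and $J^\circ_{ij}$ with relative error $\lesssim\delta$.

*Proof.* Let $z^*=C^U_{ii}e_i-J^\circ_{Ui}-\hat f_i$. Lemma 1 gives $\|z^*\|_1\le2+4d_i$. Also $\Sigma_{UU}z^*-e_i=\Sigma_{UU}(f_i-\hat f_i)$. Hence $z^*\in\mathcal P_i(R)$ whenever $\|z^*\|_1\le R\le T^4$. In particular, every vertex with $d_i\le T$ is light, and Lemma 1 gives the count.

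By (3), every $z\in\mathcal P_i(T^4)$ satisfies $\|\Sigma_{UU}z-e_i\|_\infty\le2\delta T^5$. Take $z\in\mathcal P_i(T^2)$ and $q=C^Ae_i$. The vector $\Sigma q=q_i\operatorname{Cov}(X,X_i|X_N)$ is nonnegative, and its $i$th entry is $1$. Since $\Sigma_{ij}\ge\alpha^2/4$ on $N$, this last equation gives $\|q\|_1\le Tq_i$. Therefore

$$T^2\ge\theta\ge q^\top\Sigma z\ge q_i-2\delta T^6q_i\ge q_i/2.$$

By (1), $\sum_{j\in N}J^\circ_{ij}\le\|q\|_1\le2T^3$. Also $\|\hat f_i\|_1\le T^2$, so $d_i\le3T^3$. Part 1 follows, and $z^*\in\mathcal P_i(T^4)$.

Every $j\in N$ now passes the test in part 2. For $j\notin A$ and $z\in\mathcal P_i(T^4)$, nonnegativity of conditional covariances and Lemma 1 give

$$T^{-5}w_j^2\le\operatorname{Var}(w^\top X|X_A)\le\|z-z^*\|_\Sigma^2\le8\delta T^9 .$$

Thus $w_j<\alpha$, which proves part 2.

In part 3, $z-z^*$ is supported on $A$ and $\|\Sigma_{AA}(z-z^*)\|_\infty\lesssim\delta$. Lemma 1 gives $\|z-z^*\|_\infty\lesssim\delta$. The nonzero targets are all at least $\alpha$. □

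### 3.3 The Equivalent Measure

Lemma 4 loses a power of $T$, so its estimates cannot be carried into the next round. We improve them by separating the two ends of each edge.

Fix a light $i$ and $j\in N$. Set $\tau=\delta^{1/3}$ and $M=T^6/\tau$. Let $v=\Sigma C^Ae_j$, so that $v_b$ is the coefficient of $X_j$ in the regression of $X_b$ on $X_A$. Then $v=e_j$ on $A$ and $v_W=GJ_{WU}v_U$. Since $\Sigma_{bj}\ge v_b\Sigma_{jj}$, we have $0\le v\le2$. The same bound holds for every regression coefficient.

The first batch gives plug-in estimates of $C^Ae_j$ and $v_U$ with additive error $\lesssim\delta^2$. Let $Q=\{b\in U:\hat v_b\ge\tau\}$. Then $Q\cap A=\{j\}$, $v\ge\tau/2$ on $Q$, and $v\le2\tau$ on $U\setminus Q$. Define

$$s=J_{Wi},\qquad t=J_{WQ}v_Q,\qquad u=Gs,\qquad\tilde v=Gt .$$

Both $u$ and $\tilde v$ are at most $2$, and their plug-in estimates have relative error $\lesssim\delta$. The *balanced separator* $B$ is the set of $b\in W$ for which the estimate of $u_b/\tilde v_b$ lies in $[1/M,M]$.

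Put $W_0=W\setminus B$ and $G_0=(C_{W_0W_0})^{-1}$, and define

$$\mu=s_B+J_{BW_0}G_0s,\qquad\nu=t_B+J_{BW_0}G_0t,\qquad\nu'=J_{UW}G\nu .$$

The vectors $\mu$ and $\nu$ are supported on $B$. Multiplication by $C_{WW}$ verifies that

$$G\mu=u-G_0s,\qquad G\nu=\tilde v-G_0t.\tag{5}$$

The two linear summaries have coefficient vectors

$$x=C^{U\cup B}e_i,\qquad x'=C^Ae_j-\nu+\nu' .$$

By the Schur complement formula,

$$x_i=C^U_{ii}+\mu^\top u,\qquad x_B=-\mu,\qquad x_b=-J_{ib}-s^\top G_0J_{Wb}\quad(b\in U\setminus\{i\}).$$

Lemmas 3 and 4 therefore give plug-in estimates of $x$, $\nu$, and $\nu'$ with relative error $\lesssim\delta$. With $\hat\Sigma$ from the second batch, set

$$\hat J^\circ_{ij}=\hat x^\top\hat\Sigma\hat x'-\hat x_j-\hat x'_i .\tag{6}$$

This has the form of a debiased concentration estimate (Janková and van de Geer 2015). Here the choice of $B$ takes the place of sparsity. If both ends are light, either estimate may be kept.

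**Lemma 5.** The estimate (6) satisfies $|\hat J^\circ_{ij}-J^\circ_{ij}|\lesssim\delta^{4/3}$.

*Proof.* *Separation.* Let $\{a,b\}\subseteq W$ be an edge. Inverting the corresponding $2\times2$ block of $G$ gives $G_{ab}\ge\alpha(G_{aa}G_{bb}-G_{ab}^2)$. With $(I_3)$, this yields $G_{ab}/G_{aa}\ge T^{-5}$. Nonnegativity of conditional covariances gives $G_{bk}\ge G_{ba}G_{ak}/G_{aa}$ for all $k$. Hence $u/\tilde v$ changes by a factor of at most $T^{10}$ along an edge in $W$.

At a neighbor of $i$ we have $u\ge T^{-5}$, so $u/\tilde v>2/M$. At a neighbor of $Q$ we have $\tilde v\ge T^{-5}\tau$, so $u/\tilde v<M/2$. On $W_0$, the ratio is either above $M/2$ or below $2/M$. Since $M^2/4>T^{10}$, no path from $i$ to $Q$ has a nonempty interior contained in $W_0$.

Deleting the $\zeta$ terms changes Schur complements negligibly, by the eigenvalue bounds in Section 2.3. It follows that

$$|x_b+J^\circ_{ib}|\ \text{ is negligible for every }b\in Q.\tag{7}$$

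*Norms.* Put $\Phi=s^\top Gt$, so that $\Phi\le2\|f_i\|_1\lesssim1$. By (5), both $\mu^\top\tilde v$ and $\nu^\top u$ are at most $\Phi$. On $B$, the vectors $u$ and $\tilde v$ agree within a factor $2M$. Thus $x_i\le T^4+2M\Phi$. The variable $(x_ie_i-x)^\top X$ is a conditional expectation of $x_iX_i$, so

$$\||x|\|_\Sigma\le2\sqrt2\,x_i\lesssim1/\tau .$$

On $B$ we have $G\nu=\tilde v\le2Mu$. On $W_0$,

$$(G\nu)_{W_0}=G_0J_{W_0B}(G\nu)_B\le2MG_0J_{W_0B}u_B\le2Mu_{W_0}.$$

Consequently $\nu^\top G\nu\le2M\Phi$, and $\nu'_b\le2Mf_{ib}$ for $b\ne i$. Also $\nu'_i=\nu^\top u\le\Phi$. Since $\Sigma(\nu-\nu')=G\nu$, both $\|\nu\|_\Sigma$ and $\|\nu'\|_\Sigma$ are $\lesssim1/\tau$.

Write $e=\hat x-x$ and $e'=\hat x'-x'$. We conclude that $\hat x$ and $\hat x'$ have $\Sigma$-norm $\lesssim1/\tau$, and that $e$ and $e'$ have $\Sigma$-norm $\lesssim\delta/\tau$.

*Error.* The vector $\Sigma x$ equals $e_i$ on $U\cup B$, which supports $\hat x'$. Hence

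$$\hat x^\top\Sigma\hat x'-\hat x_j-\hat x'_i=-x_j+e^\top(\Sigma x'-e_j)+e^\top\Sigma e',$$

where $e_j$ is the $j$th coordinate vector. The vector $\Sigma x'-e_j=v-G\nu-e_j$ vanishes on $A$, equals $v$ on $U\setminus A$, and equals $v-\tilde v$ on $B$.

Consider its inner product with $|x|$. The contribution of $Q\setminus A$ is negligible by (7). That of $U\setminus(A\cup Q)$ is at most $2\tau\|f_i\|_1$. Since $v_i=0$, that of $B$ is

$$\mu^\top GJ_{W,U\setminus Q}v_{U\setminus Q}\le s^\top GJ_{W,U\setminus Q}v_{U\setminus Q}\le2\tau\|f_i\|_1 .$$

Together with $|e|\lesssim\delta|x|$, (3), and (7), this bounds the error of (6) by $\lesssim\delta\tau+\delta^2/\tau^2=2\delta^{4/3}$. □

### 3.4 Elimination

Draw $U^*\subseteq U$ by retaining each vertex independently with probability $1/8$, conditioned on $|U^*|\le|U|/4$. Let $F$ be the set of light vertices outside $U^*$. Then $|F|\ge|U|/2$. Step (c) moves $F$ into $W$.

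**Lemma 6.** With probability at least $1-p^{-5}$, the plug-in estimate of $G'=(C_{W\cup F,W\cup F})^{-1}$ has relative error $\lesssim\delta$.

*Proof.* We begin with the usual Nyström sampling argument (see Alaoui and Mahoney 2015). The matrix Chernoff bound (Tropp 2012) says the following. A sum of independent positive semidefinite $k\times k$ matrices of norm at most $R$, with mean $I$, is $\succeq I/2$ with probability at least $1-ke^{-1/(8R)}$.

Let $g_i=\Sigma_{UU}^{1/2}e_i$. Apply the bound after whitening by $\Sigma_{UU}+TI$, with $R=16/T$ and the deterministic term split into small pieces. The conditioning event has probability at least $1/2$. Thus, with probability at least $1-p^{-5}$,

$$8\sum_{i\in U^*}g_ig_i^\top+TI\succeq\tfrac12(\Sigma_{UU}+TI).$$

If $\Pi$ projects onto the orthogonal complement of these $g_i$, then $\Pi\Sigma_{UU}\Pi\preceq TI$. Equivalently,

$$\operatorname{Cov}(X_U|X_{U^*})=\Sigma_{UU}^{1/2}\Pi\Sigma_{UU}^{1/2}\preceq TI.$$

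It follows that $K=(C^U)_{FF}$ has smallest eigenvalue at least $1/T$. Its diagonal is at most $T^4$. The positive eigenvector $h$ for the smallest eigenvalue therefore satisfies $|K|h\le2T^5Kh$. Lemma 4 and $\hat f$ give a symmetric estimate of $K$ with relative error $\lesssim\delta$. By Lemma 2, its inverse also has relative error $\lesssim\delta$. The blocks of $G'$ are

$$K^{-1},\qquad GJ_{WF}K^{-1},\qquad G+GJ_{WF}K^{-1}J_{FW}G,$$

and all factors are nonnegative. □

### 3.5 Recalibration

In this section $U$, $W$, and $G$ refer to the updated partition. By Lemma 5, $(I_1)$ holds for it. Apply Lemma 3 to the estimate from Lemma 6. We obtain a regular $\hat C$ whose inverse $\hat G$ satisfies

$$|G-\hat G|\le\eta\hat G$$

for a known $\eta$ with $\delta\le\eta\lesssim\delta$.

For $i,j\in W$, possibly equal, define

$$y^{ij}=\sqrt{(\hat Ge_i)(\hat Ge_j)},\qquad x^{ij}=\hat Cy^{ij},\qquad z^{ij}=\hat J_{UW}y^{ij}.$$

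Geometric means of this kind are familiar from Hardy inequalities on graphs (Keller, Pinchover, and Pogorzelski 2018). Here they convert the error in a covariance, however small that covariance is, into the error in a variance of comparable size.

**Lemma 7.** The vector $x=x^{ij}$ is nonnegative, $x^\top\hat Gx\le(1+L)\hat G_{ij}$, and

$$\big|(G-\hat G)_{ij}-x^\top(G-\hat G)x\big|\lesssim\delta^{5/4}\hat G_{ij}.$$

*Proof.* Write $u=\hat Ge_i$, $v=\hat Ge_j$, $y=y^{ij}$, and $\Delta_{ab}=(\sqrt{u_av_b}-\sqrt{u_bv_a})^2$. Expanding the square gives

$$2x_ay_a=\hat G_{ij}(1_{a=i}+1_{a=j})+\sum_b\hat J_{ab}\Delta_{ab}.\tag{8}$$

Thus $x\ge0$ and $x^\top\hat Gx=\hat G_{ij}+\sum_{a<b}\hat J_{ab}\Delta_{ab}$. Let $\ell=\log(u/v)$, whose range has length at most $4L$. The inequality $(\sqrt s-\sqrt t)^2\le\frac14(s-t)\log(s/t)$ gives

$$\sum_{a<b}\hat J_{ab}\Delta_{ab}\le\tfrac14\sum_{a<b}\hat J_{ab}(u_av_b-u_bv_a)(\ell_a-\ell_b)=\tfrac14(\ell_i-\ell_j)\hat G_{ij}\le L\hat G_{ij}.$$

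Because $x\ge0$, we can write $Gx=y(1+\gamma)$ with $|\gamma|\le\eta$. Let $D=\operatorname{diag}(1+\gamma)$ and $E=DC_{WW}D-\hat C$. Then $Ey=\gamma x$. By $(I_1)$ and $\eta^2\le\delta^{5/4}$,

$$E_{ab}=-\hat J_{ab}\big(\gamma_a+\gamma_b+O(\delta^{5/4})\big)\qquad(a\neq b).$$

Apply Lemma 2 with $K=\hat C$ and $h=y$. Since $G=D(\hat C+E)^{-1}D$, we have, up to an error $\lesssim\eta^2\hat G_{ij}$,

$$(G-\hat G)_{ij}=(\gamma_i+\gamma_j)\hat G_{ij}-u^\top Ev .$$

Now $u^\top Ev=y^\top Ey+\sum_{a<b}E_{ab}\Delta_{ab}$. Up to an error $\lesssim\delta^{5/4}\hat G_{ij}$, the right side of the last display is therefore

$$(\gamma_i+\gamma_j)\hat G_{ij}-\sum_a\gamma_ax_ay_a+\sum_a\gamma_a\sum_b\hat J_{ab}\Delta_{ab}.$$

By (8), this equals $\sum_a\gamma_ax_ay_a=x^\top(G-\hat G)x$. □

The quantity $x^\top Gx$ is a variance conditional on all of $X_U$. We can only afford to regress on a summary of $X_U$. The true regression vector is

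$$J_{UW}Gx^{ij}=z^{ij}+e^{ij},\qquad|e^{ij}|\le3\eta z^{ij}.$$

Consequently,

$$\min_{t\in\mathbb R}\|x^{ij}-tz^{ij}\|_\Sigma^2=(x^{ij})^\top Gx^{ij}+R_{ij},\qquad R_{ij}=\min_{t\in\mathbb R}\|e^{ij}-tz^{ij}\|_\Sigma^2 .\tag{9}$$

Since $\lambda_{\max}(\Sigma)$ is unrestricted, we have no useful bound on a single $R_{ij}$. The next lemma bounds these terms on average, under every nonnegative product weighting.

**Lemma 8.** For every $\xi\ge0$ on $W$,

$$\sum_{i,j}\xi_i\xi_j\min(R_{ij},\eta G_{ij})\lesssim\eta^{8/7}\,\xi^\top G\xi .$$

*Proof.* If $U$ is empty, all $R_{ij}$ vanish. Otherwise, by continuity and scaling, assume $\xi>0$ and $\xi^\top G\xi=1$. Define

$$w_{ij}=\xi_i\xi_jG_{ij},\qquad\pi=\xi\,(G\xi),\qquad h=\Sigma\mathbf 1,\qquad g=h_W/(G\xi).$$

Let $\beta=T^{-2}$ and $\theta=\eta^{1/7}$. Let $\Omega$ be the diagonal matrix with entries $\beta\xi/(G\xi)$ on $W$ and zero on $U$.

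*Step 1: two comparisons.* Lemma 2, applied to $C_{WW}$ and the positive vector $G\xi$, gives $(C_{WW}+\Omega)^{-1}\ge G/2$. Hence $\Gamma=(C+\Omega)^{-1}$ satisfies $\Gamma_{WW}\ge G/2$. Since $\Gamma\Omega h=h-\Gamma\mathbf 1\le h$,

$$\sum_{i,j}w_{ij}\,g_j/g_i\le2/\beta .$$

The matrix $\Omega-\Omega\Gamma\Omega=C-C\Gamma C$ is $\preceq C$. It has nonpositive off-diagonal entries and maps $h$ to $\Omega\Gamma\mathbf 1\ge0$. Thus (2) gives, for every $\phi$,

$$(h\phi)^\top C(h\phi)\ge\frac{\beta^2}4\sum_{i,j}w_{ij}g_ig_j(\phi_i-\phi_j)^2 .$$

*Step 2: clusters.* Let $m=8/(\beta\theta)$, and form the sets $\{i:m^k\le g_i<m^{k+2}\}$ for $k\in\mathbb Z$. Every vertex lies in two of them. By the first comparison, the pairs that share no set have total $w$-weight at most $\theta/2$.

Split each set recursively, as in Kannan, Vempala, and Vetta (2004). With $\varphi=\theta/(8\log_2p)$, divide a part into $Z_1$ and $Z_2$ whenever

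$$w(Z_1\times Z_2)<\varphi\min\{\pi(Z_1),\pi(Z_2)\}.$$

Charge each split to the side with fewer vertices. A vertex is charged at most $\log_2p$ times in each set, so the separated ordered pairs have weight at most $\theta/2$. The final parts $Z$ satisfy $\sum_Z\pi(Z)\le2$, and the pairs sharing no part have weight at most $\theta$.

Cheeger's inequality says that a reversible chain with conductance at least $\varphi$ has spectral gap at least $\varphi^2/2$ (Levin and Peres 2017, chap. 13). Apply it to the weights $w$ on $Z$, with loops added to make the degrees equal to $\pi$. On $Z$ we have $\Omega_{ii}h_i^2=\beta\pi_ig_i^2$, and $g$ varies by a factor of at most $m^2$. The second comparison then gives

$$\min_b\sum_{i\in Z}\Omega_{ii}h_i^2(\phi_i-b)^2\le\Lambda\,(h\phi)^\top C(h\phi),\qquad\Lambda=\frac{4m^4}{\beta\varphi^2}\lesssim\theta^{-6}.$$

By duality, every $q$ supported on $Z$ with $q^\top h=0$ satisfies $\|q\|_\Sigma^2\le\Lambda\sum_{i\in Z}q_i^2/\Omega_{ii}$.

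*Step 3: the effect of one regressor.* Let $\Omega_Z$ be the restriction of $\Omega$ to $Z$, and put $\Gamma_Z=(C+\Omega_Z)^{-1}$, which is entrywise positive. Then

$$\Sigma=\Gamma_Z+\Gamma_Z\Omega_Z\Gamma_Z+\Gamma_Z\Omega_Z\Sigma\Omega_Z\Gamma_Z,\qquad\Gamma_Z\Omega_Z\Gamma_Z\preceq\Gamma_Z .$$

For $i,j\in Z$, choose $t$ so that $d=e^{ij}-tz^{ij}$ satisfies $h^\top\Omega_Z\Gamma_Zd=0$. Positivity gives $|t|\le3\eta$, and hence $|d|\le6\eta z^{ij}$. Step 2, applied to $q=\Omega_Z\Gamma_Zd$, yields

$$R_{ij}\le(2+\Lambda)\|d\|_{\Gamma_Z}^2\lesssim\eta^2\theta^{-6}\|z^{ij}\|_{\Gamma_Z}^2 .$$

*Step 4: summation.* For a symmetric nonnegative matrix $H$ and vectors $u,v\ge0$, the arithmetic–geometric mean inequality gives $\sqrt{uv}^{\,\top}H\sqrt{uv}\le u^\top Hv$. Also $z^{ij}\le2J_{UW}\sqrt{(Ge_i)(Ge_j)}$ and $G\le2(C_{WW}+\Omega_Z)^{-1}$. Therefore

$$\sum_{i,j\in Z}\xi_i\xi_j\|z^{ij}\|^2_{\Gamma_Z}\le4\|J_{UW}G\xi_Z\|^2_{\Gamma_Z}\le16\|J_{UW}(C_{WW}+\Omega_Z)^{-1}\xi_Z\|_{\Gamma_Z}^2 .$$

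For $Y\sim N(0,\Gamma_Z)$, the last squared norm is the variance of $\mathbb E[\xi_Z^\top Y|Y_U]$. It is thus at most

$$\xi_Z^\top\Gamma_Z\xi_Z\le\sum_{i\in Z}\xi_i^2/\Omega_{ii}=\pi(Z)/\beta .$$

Pairs within parts contribute $\lesssim\eta^2\theta^{-6}$ to the sum in the lemma. The other pairs contribute at most $\eta\theta$. Both expressions equal $\eta^{8/7}$. □

The clusters appear only in the proof, and the algorithm never computes them. With $\hat\Sigma$ from the third batch, let $\Xi_{ij}$ be

$$\min_{t\in\mathbb R}\|x^{ij}-tz^{ij}\|_{\hat\Sigma}^2-(x^{ij})^\top\hat Gx^{ij},$$

truncated to $[-\eta\hat G_{ij},\eta\hat G_{ij}]$. The recalibrated estimate is

$$\tilde G_{ij}=\hat G_{ij}+(x^{ij})^\top\Xi\,x^{ij}.\tag{10}$$

The second use of $x^{ij}$ turns the average bound of Lemma 8 into a bound for every entry.

**Lemma 9.** The estimate (10) has relative error $\lesssim\delta^{8/7}$.

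*Proof.* The truncation interval contains $(G-\hat G)_{ij}$. By (3), (9), and Lemma 7,

$$|\Xi_{ij}-(G-\hat G)_{ij}|\lesssim\delta^{5/4}G_{ij}+\min(R_{ij},\eta G_{ij}).$$

Lemma 8 then gives $|\xi^\top(\Xi-G+\hat G)\xi|\lesssim\delta^{8/7}\xi^\top G\xi$, simultaneously for all $\xi\ge0$. Take $\xi=x^{ij}$ and apply Lemma 7 again. □

### 3.6 Consistency of the Algorithm

In the theorem, $C$ and $\alpha$ have their original meanings.

**Theorem 1.** There are absolute constants $c$ and $p_0$ with the following property. Let $p\ge p_0$ and $1/p\le\alpha\le1/2$, and assume $(A_1)$–$(A_3)$. Given $\alpha$ and

$$n\ge(\alpha^{-1}\log p)^c$$

independent observations, Algorithm 1 returns, with probability at least $1-1/p$, an M-matrix with the same graph as $C$. On the same event, its partial correlations satisfy, for all $i\ne j$ and all $S\subseteq V\setminus\{i,j\}$,

$$\hat\rho_{ij|S}=0\iff\rho_{ij|S}=0,\qquad|\hat\rho_{ij|S}-\rho_{ij|S}|\le\alpha\,\rho_{ij|S}+p^{-(\log p)/2}.$$

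*Proof.* The exponents hidden in $\lesssim$ do not depend on $c_0$. We can therefore choose $c_0$ so large that Lemma 5 gives relative error at most $\delta^{5/4}$, Lemma 9 gives at most $\delta$, and all earlier smallness requirements hold. Each round then restores $(I_1)$ and $(I_2)$ with no loss.

A vertex $i$ eliminated from $U$ has $\operatorname{Var}(X_i|X_{U\setminus\{i\}})\ge T^{-4}$ by Lemma 4. Later conditioning sets are smaller, so $(I_3)$ also persists.

There are at most $1+\log_2p$ rounds. They use $O(\delta^{-4}\log^2p)$ observations in total, which is at most $(\alpha^{-1}\log p)^c$ for suitable $c$. Any further observations are discarded. A union bound over (3), Lemma 6, and the normalization gives failure probability at most $1/p$.

At termination $W=V$, so $(I_1)$ gives the graph. In a totally positive GGM, $\rho_{ij|S}=0$ exactly when $S$ separates $i$ from $j$ (Fallat et al. 2017). This proves the equivalence.

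Finally, $\rho_{ij|S}$ is a correlation of the matrix $(C_{V\setminus S,V\setminus S})^{-1}$. By Lemma 3, the completion estimates all these correlations with relative error $\lesssim\delta$, which is below $\alpha$ for large $c_0$. Adding $\zeta\mathbf 1\mathbf 1^\top$ back to the true and estimated matrices changes each correlation negligibly. □

Assumptions $(A_2)$ and $(A_3)$ weaken as $\alpha$ decreases. Any smaller relative error $\epsilon\ge1/p$ can thus be obtained by running the algorithm with $\epsilon$ in place of $\alpha$.

## 4. AN ILLUSTRATIVE EXAMPLE

The assumptions do not imply that small conditioning sets reveal the graph.

**Proposition 1.** There are constants $\alpha,c'>0$ such that, for all large even $p$, two models satisfying $(A_1)$–$(A_3)$ have different graphs, while all their partial correlations with $|S|\le p^{c'}$ differ by $O(p^{-c'})$.

*Proof.* Let $N=p-2$. Let $P$ be the transition matrix of a cubic graph on a set $W$ of $N$ vertices, with all nontrivial eigenvalues in $[-\lambda,\lambda]$ for a fixed $\lambda<1$. Such graphs exist for all large even $N$ (Friedman 2008). For $\theta>1$,

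$$G_\theta=\big(I-(1-\theta^{-1})P\big)^{-1}=\frac\theta N\mathbf 1\mathbf 1^\top+H_\theta,\qquad H_\theta=\sum_{k\ge0}(1-\theta^{-1})^k\Big(P^k-\frac{\mathbf 1\mathbf 1^\top}N\Big).$$

Here $\|H_\theta\|=O(1)$ and $\|H_\theta-H_{2\theta}\|=O(1/\theta)$.

Let $\ell=\frac12\log_2N$ and $D=\lfloor N^{4c'}\rfloor$, with $c'\le1/16$. Entries of $H_\theta$ between vertices at distance at least $\ell/2$ are $O(\ell/N+\lambda^{\ell/2})$. This is $o(D^{-2})$ if $c'$ is small. Greedily choose $2D$ vertices at mutual distance at least $\ell$. Let $b_1$ and $b_2$ be the indicators of two halves of this set, and fix $\theta=N/D^2$.

Give $X_1$ and $X_2$ unit variances and correlation $r$, where $r/(1-r^2)=b_1^\top G_{2\theta}b_2=2+o(1)$. For $G=G_\theta$ or $G_{2\theta}$, let

$$X_W\,|\,X_1,X_2\sim N\big(G(b_1X_1+b_2X_2),\,G\big).$$

Then $C_{WW}=G^{-1}$, $C_{Wk}=-b_k$ for $k=1,2$, and $C_{12}=b_1^\top(G-G_{2\theta})b_2$. The last entry is $-1+o(1)$ in the first model and $0$ in the second.

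Each vertex is at distance less than $\ell/2$ from at most one chosen vertex. Hence $Gb_k$ has bounded entries, and all variances lie between $1$ and a constant. Every variable in $W$ has conditional variance $1$ given all the others. Assumptions $(A_1)$–$(A_3)$ follow with a fixed $\alpha$.

The two covariance matrices differ entrywise by $O(D\theta/N+D/\theta)=O(1/D)$. By the argument of Lemma 1, their $k\times k$ principal submatrices have inverses of norm $O(k)$. These inverses therefore differ by $O(k^3/D)$, and their diagonals are bounded below. Taking $k\le p^{c'}+2$ proves the claim. □

With polylogarithmic $n$, these differences are far below the sampling error of any one low-order coefficient. By Theorem 1, Algorithm 1 nevertheless distinguishes the two models.

## 5. SAMPLE AND COMPUTATIONAL COMPLEXITY

Models with a single edge of correlation $\alpha$ satisfy $(A_1)$–$(A_3)$. Locating that edge requires order $\alpha^{-2}\log p$ observations (Wang, Wainwright, and Ramchandran 2010; Kelner et al. 2020). Theorem 1 is therefore optimal up to its exponent. Two standard two-point arguments show that its other assumptions cannot be removed.

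**Proposition 2.** For a sufficiently small fixed $\alpha$ and even $p$, recovering the graph with probability $2/3$ requires $n=\Omega(p)$ if $(A_1)$ is dropped, and $n=\Omega(p^2)$ if $(A_3)$ is dropped.

*Proof.* Let $D=p-2$, and let $\epsilon_3,\dots,\epsilon_p$ be independent standard normal errors.

For the first claim, let $X_1$ and $X_2$ be independent standard normal variables. Set $X_k=X_1+(s_k+t)X_2+\epsilon_k$, where the signs $s_k=\pm1$ sum to zero. Then $C_{12}=Dt$. The models with $t=0$ and $t=1/D$ satisfy $(A_2)$ and $(A_3)$, have different graphs, and have divergence $1/(2D)$.

For the second claim, give $(X_1,X_2)$ the concentration matrix $I+(D/4+t)(e_1-e_2)(e_1-e_2)^\top$. Set $X_k=(X_1+X_2)/2+\epsilon_k$. Then $C_{12}=-t$. The models with $t=0$ and $t=1$ satisfy $(A_1)$ and $(A_2)$. They differ only through a factor $1+O(1/D)$ in the variance of $X_1-X_2$, so their divergence is $O(D^{-2})$.

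Pinsker's inequality gives both claims. □

Each round of Algorithm 1 solves $O(p^2)$ linear programs with $O(p)$ variables and constraints. It also performs $O(p^2)$ inversions and products of matrices of order at most $p$. With $O(\log p)$ rounds, the algorithm runs in polynomial time, counting real arithmetic operations and linear programs.

## 6. CONCLUSION

For a totally positive GGM whose standardized edge weights are at least $\alpha$ and whose correlations are at most $1-\alpha$, the sample size needed for exact recovery is polynomial in $\log p$ and $1/\alpha$. Hubs, large separators, and large eigenvalues do not change this. The separator principle of Liang, Song, and Qiu (2015) remains usable when the separator is much larger than the sample, provided that it is balanced and replaced by linear summaries.

The result is theoretical. The exponent $c$ is large and has not been optimized, and for small degrees the bounds of Kelner et al. (2020) are better and do not need $(A_3)$. It remains open whether $O(\log p)$ observations suffice for fixed $\alpha$, and whether the theorem extends to walk-summable models with edges of both signs.
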